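\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\id}{\mathrm{id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{A polylogarithmic algorithm for analytic circle diffeomorphisms and for two-dimensional periodic transport with a positive velocity component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Fourier algorithms were proposed as a way to solve multiscale equations at a cost polylogarithmic in the ratio of the scales. We reach this cost for the transport equation $u_t+v(x/\eps)\cdot\nabla u=0$ in two dimensions. The field $v$ is any trigonometric polynomial of degree $W$ with a fixed $C^2$ bound and with second component bounded below by a fixed positive constant. Our deterministic algorithm evaluates, in time $\poly(W,\log(t/\eps),b)$ per point, a function within $2^{-b}$ of the solution in $L^1$. Each value comes from a characteristic whose residual is at most $2^{-b}$. The main step is to iterate an analytic circle diffeomorphism $N$ times in time polynomial in $\log N$, with the same two kinds of error guarantee. In particular, $b$ bits of the rotation number can be computed in time $\poly(b)$, uniformly over diffeomorphisms with given analytic bounds and with no Diophantine condition. In three dimensions, the same problem for characteristics is PSPACE-hard.
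\end{abstract}

\section{Introduction}

Let $v$ be a vector field on the torus $\T^d=\R^d/\Z^d$, and let $1/\eps$ be a large integer. We study
\begin{equation}\label{pde}
u_t+v(x/\eps)\cdot\nabla u=0,\qquad u(x,0)=u_0(x),\qquad x\in\T^d .
\end{equation}
If $X(T;X_0)$ is the flow of $v$ on $\R^d$, the solution is
\begin{equation}\label{char}
u(x,t)=u_0\bigl(\eps X(-t/\eps;\,x/\eps)\bigr).
\end{equation}
The coefficient may consist of a handful of Fourier modes. Nevertheless, a characteristic crosses about $t/\eps$ periods of the medium, and a method that follows it step by step pays for each of them.

Zou, Gilbert, Strauss and Daubechies \cite{ZGSD} motivated their implementation of the randomized sparse Fourier algorithm RA$\ell$SFA \cite{GGIMS} by transport and diffusion problems with oscillating coefficients. They hoped that substituting it for the FFT in a spectral code would give a polylogarithmic method. Daubechies, Runborg and Zou \cite{DRZ} developed such a code for one-dimensional problems, and Gross and Iwen \cite{GI} analyzed a sparse spectral method for elliptic equations. For (\ref{pde}) there are two further difficulties. A faster transform does not reduce the number of time steps, and the errors caused by discarding modes accumulate.

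We therefore reverse the order of the operations. We compute samples of the solution directly at the final time, and apply the sparse transform only once. Our main result is that in two dimensions a sample has polylogarithmic cost. It applies to band-limited fields with a fixed $C^2$ bound and a uniformly positive second component. The backward error is small at every point, and the forward error is small in the mean. The field need not be incompressible, and nothing is assumed about its closed orbits or its rotation number. We also show that the backward error guarantee cannot be had at this cost in three dimensions, unless $\mathrm P=\mathrm{PSPACE}$.

\medskip
\textbf{A Motivating Example.} Take
\[
v(x_1,x_2)=(a+\sin2\pi x_1+\sin4\pi x_1+\sin2\pi x_2,\ 1).
\]
Crossing one period in $x_2$ sends $x_1$ to $f(x_1)$, where $f$ is the lift of an analytic circle diffeomorphism. The effective velocity is $(\rho,1)$, where $\rho=\lim f^N(0)/N$ is the rotation number; see \cite{HX,Ta} for the homogenization theory. Finding the homogenized equation already requires computing $\rho$, and the defining limit needs about $2^b$ iterations to guarantee $b$ bits.

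There are faster methods, based on closest returns \cite{Bru}, extrapolation \cite{SV} and weighted averages \cite{DSSY,TL}. If $\rho$ is Diophantine, then $f$ is analytically conjugate to a rotation \cite{He,Yo}, and weighted averages converge at a stretched exponential rate \cite{TL}. The constants depend on the arithmetic of the unknown number $\rho$ and on the conjugacy. As $a$ varies, $\rho$ takes every real value, including all rational and Liouville values, so these estimates give no bound for the family. Our algorithm computes $b$ bits of $\rho$ in time $\poly(b)$, with one polynomial for all $a\in[0,1]$. We know of no earlier polynomial bound that is uniform in this sense.

\medskip
\textbf{Sources of the Method.} We use the renormalization of commuting pairs \cite{ORSS} and the distortion estimates of Denjoy and Schwartz (see \cite{MS}). Renormalization has been used to accelerate the computation of theta sums \cite{Hi}, of linear cocycles over a given rotation \cite{HLS}, and of the Feigenbaum Julia set \cite{DY}. Here the dynamics is nonlinear and its continued fraction is unknown. Moreover, a single partial quotient may be almost as large as $N$. We deal with large partial quotients by solving Abel's equation on polynomially many intervals. This step is related to Neishtadt's averaging theorem \cite{Ne} and to Braverman's long iterates near a parabolic point \cite{Bra}.

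To pass from backward to forward error, we prove that the $N$-th iterate is stable in $L^1$, with a constant polynomial in $N$. The proof uses the slow passage through an almost parabolic point, an idea familiar from Yoccoz's lemma (see \cite{FM}) and from Graczyk's work on the H\"older continuity of $\rho$ \cite{Gr}. The hardness result adapts Moore's simulation of Turing machines \cite{Mo}. Eppstein \cite{Ep} describes a similar contrast for integer maps, between interval exchanges and general piecewise linear bijections.

\medskip
\textbf{Notation and Terminology.} A number $\Lambda\ge2$ is fixed throughout. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\poly(\cdot)$, depend only on $\Lambda$. We write $\log$ for $\log_2$, $f^k$ for the $k$-th iterate of $f$, and $Df^k$ for its derivative. Time means bit operations. All time bounds also depend polynomially on the bit length of the rational input data. A real starting point is read only to the precision needed.

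\medskip
\textbf{Organization.} Section 2 states the results, dimension by dimension. Section 3 presents the algorithm and the proofs, and Section 4 discusses the limitations.

\section{Model Problems and Main Results}

\subsection{Results in One Dimension}

Let $f,\tau:\R\to\R$ satisfy $f(x+1)=f(x)+1$, $f'>0$, $\tau(x+1)=\tau(x)$ and $\tau\ge1/\Lambda$. We call $(f,\tau)$ an \emph{admissible pair of bandwidth $W\ge1$} if both functions extend holomorphically to the strip $|\mathrm{Im}\,z|\le1/W$, and there
\[
|f(z)-z|,\quad |f'(z)|,\quad 1/|f'(z)|,\quad |f''(z)|,\quad |\tau(z)|,\quad |\tau'(z)|\quad\le\ \Lambda .
\]
We think of $\tau(x)$ as the time taken by the step from $x$ to $f(x)$. Every analytic orientation-preserving circle diffeomorphism, together with $\tau\equiv1$, is admissible for some $\Lambda$ and $W$. The algorithm may ask for $s$ bits of $f$ and $\tau$ at a rational point, at cost $\poly(s)$.

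A \emph{$\theta$-pseudo-orbit} is a sequence $(x_j,t_j)$ with $t_0=0$ and
\[
|x_{j+1}-f(x_j)|\le\theta,\qquad |t_{j+1}-t_j-\tau(x_j)|\le\theta .
\]

\begin{theorem}\label{circle}
For admissible pairs of bandwidth $W$, there are deterministic algorithms for the following tasks.
\begin{enumerate}
\item[(a)] Given rational $x_0$ and $T\ge1$, compute the index $k$ and the last term $(x_k,t_k)$ of a $2^{-b}$-pseudo-orbit from $x_0$ with $0\le T-t_k\le\Lambda+1$, in time $\poly(W,\log T,b)$.
\item[(b)] Given $N$, evaluate a function $\tilde f_N$ with $\int_0^1|\tilde f_N-f^N|\,dx\le2^{-b}$, in time $\poly(W,\log N,b)$ per point.
\item[(c)] Compute the rotation number of $f$ to within $2^{-b}$, in time $\poly(W,b)$.
\end{enumerate}
\end{theorem}

Near a repelling periodic point, $f^N$ is exponentially sensitive to the data. This is why the error in (b) is measured in the mean. The next theorem shows that the mean sensitivity is only polynomial.

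\begin{theorem}\label{stable}
Let $f$ be $C^2$, with $f(x+1)=f(x)+1$, $1/\Lambda\le f'\le\Lambda$ and $|f''|\le\Lambda$. For $N\ge2$ and $\theta>0$ there is a $1$-periodic function $\Omega$ with $\int_0^1\Omega\le\theta N^C$ such that every sequence with $|x_{k+1}-f(x_k)|\le\theta$ satisfies
\[
\sum_{k=1}^N|x_k-f^k(x_0)|\le\Omega(x_0).
\]
\end{theorem}

\subsection{Results in Two Dimensions}

A field $v$ on $\T^d$ is \emph{admissible of bandwidth $W$} if it has the following three properties. It is a real trigonometric polynomial with frequencies in $[-W,W]^d$, given by the full list of its rational coefficients. Its derivatives of order $0$, $1$ and $2$ are bounded by $\Lambda$. Its last component satisfies $v_d\ge1/\Lambda$.

A \emph{$\theta$-trajectory} is a Lipschitz curve $Y$ with $|Y'-v(Y)|\le\theta$ almost everywhere.

\begin{theorem}\label{flow}
Let $d=2$. Given an admissible field of bandwidth $W$, a point $X_0\in[0,1)^2$, a rational $T\ge1$ and $b$, a deterministic algorithm computes a point $\tilde X(T;X_0)$ in time $\poly(W,\log T,b)$ such that:
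\begin{enumerate}
\item[(a)] for every $X_0$, some $2^{-b}$-trajectory has $Y(0)=X_0$ and $Y(T)=\tilde X(T;X_0)$;
\item[(b)] $\displaystyle\int_{[0,1)^2}|\tilde X(T;X_0)-X(T;X_0)|\,dX_0\le2^{-b}$.
\end{enumerate}
\end{theorem}

For a discrete signal $S$, let $R^B_{opt}(S)$ denote its best $B$-term Fourier approximation in $\ell^2$.

\begin{corollary}\label{transport}
In (\ref{pde}), let $d=2$, let $v$ be admissible of bandwidth $W$, and let $t\ge\eps$ be rational. Let $u_0$ be a trigonometric polynomial, given by its nonzero rational coefficients and their frequencies in binary.
\begin{enumerate}
\item[(a)] A function $\tilde u$ with $\|\tilde u-u(\cdot,t)\|_{L^1(\T^2)}\le2^{-b}$ can be evaluated in time $\poly(W,\log(t/\eps),b)$ per point.
\item[(b)] Let $S$ consist of the values of $u(\cdot,t)$ on an equispaced $L\times(L+1)$ grid with a uniformly random offset, and let $0<\gamma,\delta<1$. In time $\poly(B,W,\log(t/\eps),\log L,b,1/\gamma,\log(1/\delta))$ one can compute a $B$-term Fourier representation $R$ such that, with probability at least $1-\delta$,
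\[
\|S-R\|_2\le(1+\gamma)\|S-R^B_{opt}(S)\|_2+2^{-b}.
\]
\end{enumerate}
\end{corollary}

The corollary does not require the solution to be sparse at any time.

\subsection{Results in Three Dimensions}

\begin{theorem}\label{hard}
Let $d=3$ and let $\Lambda$ be a sufficiently large constant. The following problems are PSPACE-hard for admissible fields, even when $v_3\equiv1$.
\begin{enumerate}
\item[(a)] Given rational $X_0$, $T$ in binary and $b$ in unary, find a point within distance $T/4$ of $Y(T)$ for some $2^{-b}$-trajectory $Y$ with $Y(0)=X_0$.
\item[(b)] Given $1/\eps$ in binary and a rational point $x$, find $u(x,1/2)$ to within $1/2$, where $u$ solves (\ref{pde}) with $u_0=\cos2\pi x_1$.
\end{enumerate}
\end{theorem}

\section{Theoretical Analysis and Techniques}

The algorithm builds a short list of shortcuts. Each shortcut is a high iterate of $f$, stored as a polynomial on a small interval next to $x_0$. A new shortcut consists of an old one followed by many repetitions of another, as in the Euclidean algorithm. After $O(\log T)$ stages, either the shortcuts reach time $T$, or we find an orbit that almost closes and can simply be repeated.

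Section \ref{setup} gives the total scheme. Section \ref{runs} shows how to repeat one shortcut many times, and Sections \ref{dist} and \ref{analysis} control the degrees and the errors. Section \ref{stab} proves stability. Sections \ref{sample} and \ref{three} treat flows in two and three dimensions.

\subsection{Set-up of the Algorithm}\label{setup}

Let $N=\lceil2\Lambda T\rceil+1$, and let $\theta$ be the largest power of two below $c\,2^{-b}/(NW)$, where $c$ is sufficiently small. Put
\[
n_*=\lceil2\log N\rceil+1,\qquad \eta_n=\theta^{20(n_*+1-n)},\qquad D=\lceil CW\log N\log(1/\theta)\rceil,
\]
where $C$ is sufficiently large.

A \emph{move} is given by integers $q\ge0$ and $p$. It acts as $G=f^q-p$, and its \emph{duration} is $\tau_G=\sum_{i<q}\tau\circ f^i$. Moves commute, and durations add under composition. In a \emph{chain} of moves we pass from each point $(y,t)$ to a point within $O(\theta)$ of $(G(y),t+\tau_G(y))$. After the integers $p$ are added back, a chain is an $O(\theta)$-pseudo-orbit: the error of a move is charged to the last of its $q$ steps. Our only move with $q=0$ is executed exactly.

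We construct moves $G_n=f^{q_n}-p_n$ with durations $\tau_n$, starting from $G_{-1}(x)=x-1$. Let $I_n$ be the closed interval between $x_0$ and $G_n(x_0)$. The \emph{table} of $G_n$ is a pair $(g_n,\sigma_n)$ of rational polynomials of degree at most $D$ with
\begin{equation}\label{table}
|g_n-G_n|\le\eta_n,\qquad|\sigma_n-\tau_n|\le\eta_n\qquad\text{on }\tilde I_{n-1}.
\end{equation}
Here $\tilde I_n$ is a computed version of $I_n$. One endpoint is $x_0$. The other is a dyadic number obtained by shifting $g_n(x_0)$ toward $x_0$ by an amount between $\eta_n$ and $2\eta_n$. Thus $\tilde I_n\subset I_n$ and $|I_n\setminus\tilde I_n|\le3\eta_n$. The table of $G_{-1}$ is exact, and we set $\tilde I_{-2}=\R$ and $\tilde I_{-1}=I_{-1}$.

We describe stage $n$ for even $n$, when $I_{n-1}$ lies to the left of $x_0$. For odd $n$, reflect the picture. Lemma \ref{run} below is applied to $(g_n,\sigma_n)$ on $\tilde I_{n-1}$ with $\eta=\eta_n$. It finds a point $z$ which is either $x_0$ or almost fixed by $g_n$, and it gives fast access to approximate orbits of $g_n$ until they pass $z$.

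The \emph{run from $y\in\tilde I_n$} is the following chain. First execute $G_{n-1}$ from its table, and let $y_0$ be the point of $\tilde I_{n-1}$ nearest to $g_{n-1}(y)$. Then execute $G_n$ repeatedly, along the sequence $y_0,\dots,y_k$ of Lemma \ref{run}. If $y_0\ge z$, put $k=0$.

\begin{algorithm}\label{total}{\sc Total Scheme}\\
Input: an admissible pair $(f,\tau)$, a point $x_0$, a time $T$ and a precision $b$.
\begin{enumerate}
\item Compute $f(x_0)-x_0$ to within $\theta$. If the result is within $2\theta$ of an integer $p$, take the chain that repeats the move $f-p$ at $x_0$, and go to 6. Otherwise let $p_0$ be its integer part, tabulate $G_0=f-p_0$ by Chebyshev interpolation, and set $n=0$.
\item Compute $z$ and the run $y_0,\dots,y_k$ from $x_0$ for stage $n$.
\item If $z\ne x_0$, replace $y_k$ by $z$, continue the chain by repeating $G_n$ at $z$, and go to 6.
\item If $q_{n-1}+kq_n\ge N$, take the run as the chain and go to 6. Otherwise, if $y_{k-1}$ or $y_k$ is within $2\theta$ of $x_0$, end the run at that point and replace the point by $x_0$. Repeat the resulting loop periodically, and go to 6.
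\item Put $a_{n+1}=k-1$ and $G_{n+1}=G_n^{a_{n+1}}G_{n-1}$. The \emph{expansion of $G_{n+1}$ at $y$} is the run from $y$, cut off after $a_{n+1}$ moves $G_n$. Tabulate $G_{n+1}$ by interpolating the end points and durations of its expansions at the $D+1$ Chebyshev points of $\tilde I_n$. Increase $n$ and go to 2.
\item Find the last move of the chain that starts at a time at most $T$. If it is $G_m$ with $m\ge1$, replace it by its expansion, discard all later moves, and repeat this step. Otherwise return its starting point and time. Add back the integers $p$ of the preceding moves, and return the sum of their integers $q$ as the index.
\end{enumerate}
\end{algorithm}

Chains are never written out. Any term can be computed from its index, so the searches in step 6 are done by bisection.

\subsection{Long Runs of a Polynomial Map}\label{runs}

\begin{lemma}\label{run}
Let $g,\sigma$ be rational polynomials, let $[u,w]$ be a rational interval of length at most $1$, and let $\eta,\theta$ be rational with $0<4\eta\le\theta\le1$. In time polynomial in the degrees and the bit length of the data, one can find $z\in[u,w]$ such that
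\[
g(x)-x\ge\theta\ \text{ on }[u,z),\qquad\text{and either }\ z=w\ \text{ or }\ g(z)-z\le2\theta .
\]
For each rational $y_0\in[u,z)$ there is a sequence $(y_j,t_j)_{0\le j\le k}$ with $t_0=0$,
\[
y_0<\dots<y_{k-1}<z\le y_k,\qquad|y_{j+1}-g(y_j)|\le\eta,\qquad|t_{j+1}-t_j-\sigma(y_j)|\le\eta,
\]
such that $k$ and any requested term can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $D\ge1$ bound the degrees, and put $d=g-\id$. On polynomials in a variable $\xi$ we use the submultiplicative norm $\|\sum\varphi_i\xi^i\|=\sum|\varphi_i|2^i$.

\emph{The partition.} Start at $y=u$. If $y=w$ or $d(y)\le2\theta$, stop and put $z=y$. Otherwise let $r\le1$ be the largest power of two for which
\[
e(\xi)=d(y+r\xi)/d(y)\qquad\text{satisfies}\qquad\|e-1\|\le1/100 .
\]
Make $[y,\min(y+r,w))$ a piece, and continue from its right end. On this piece $d\ge\theta$.

To count the pieces, let $R$ be the distance from $y$ to the nearest complex zero of $d$. Factoring $d$ gives $\|e-1\|\le(1+2r/R)^D-1$, so $r\ge c\min(1,R)/D$. Hence $O(D)$ pieces have $R\ge1$. Now fix a zero $\zeta$ and an integer $l\ge1$. The left endpoints with nearest zero $\zeta$ and $2^{-l}\le R<2^{1-l}$ are at least $c2^{-l}/D$ apart, so there are $O(D)$ of them. Since $d(y)>2\theta$, and $\log\sup|d'|$ on the unit complex neighborhood of $[u,w]$ is polynomially bounded, only polynomially many $l$ occur. So there are polynomially many pieces.

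\emph{Crossing a piece.} In the coordinate $\xi=(x-y)/r$, the map is $\xi\mapsto\xi+he(\xi)$ with $h=d(y)/r$. Let $S\ge D$ be an integer to be chosen below. If $h>1/(100S)$, then $O(S)$ direct steps, rounded to precision $\eta$, leave the piece.

Suppose $h\le1/(100S)$. For polynomials $\psi$ of degree at most $S$, define
\[
(A\psi)(\xi)=\frac1h\int_\xi^{\xi+he(\xi)}\psi
=e(\xi)\int_0^1\psi\bigl(\xi+\lambda he(\xi)\bigr)\,d\lambda .
\]
For $i\le S$ we have $\|(\xi+\lambda he)^i-\xi^i\|\le2^i((1+h)^S-1)$. It follows that $\|A\psi-\psi\|\le\|\psi\|/40$. Let $\Pi$ denote truncation to degree $S$. For $\deg\varphi\le S$, the finite rational linear system $\Pi A\psi=\varphi$ therefore has a unique solution, and $\|\psi-\varphi\|\le\|\varphi\|/39$. The residual $A\psi-\varphi$ has norm at most $2\|\varphi\|$ and contains only powers above $S$. So a primitive $\Psi_\varphi$ of $\psi$ satisfies
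\begin{equation}\label{abel}
\bigl|\Psi_\varphi(\xi+he(\xi))-\Psi_\varphi(\xi)-h\varphi(\xi)\bigr|\le h2^{-S}\|\varphi\|,\qquad|\xi|\le1 .
\end{equation}
We use this for $\varphi=1$ and for $\varphi=\sigma$, written in the variable $\xi$. On $[-2,2]$ we have $|\Psi_1'-1|\le1/39$ and $|\Psi_\sigma'|\le2\|\sigma\|$.

Suppose the sequence enters the piece at $(\xi_0,t)$. Define the following terms by
\[
\Psi_1(\xi_j)=\Psi_1(\xi_0)+jh,\qquad t_j=t+\frac{\Psi_\sigma(\xi_j)-\Psi_\sigma(\xi_0)}h ,
\]
for as long as $\xi_j$ stays in the piece. By (\ref{abel}),
\[
|\xi_{j+1}-\xi_j-he(\xi_j)|\le2h2^{-S},\qquad|t_{j+1}-t_j-\sigma(\xi_j)|\le5\|\sigma\|2^{-S}.
\]
A polynomially large $S$ makes both errors smaller than $\eta/2$ in the original coordinates. The last index in the piece is found by one division, and $\xi_j$ is found by bisection. We round these terms down to a fixed dyadic grid, fine enough to keep the errors below $\eta$. From the last of them, at most three direct steps leave the piece.

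Process the pieces in order, and record the index, position and time at which each is entered. These records give access to any term. The positions increase because $d\ge\theta>\eta$.
\end{proof}

\subsection{Distortion and Propagation of Errors}\label{dist}

Let $U=f^q-p$ and $V=f^{q'}-p'$ be moves with $p'q-pq'=1$, and suppose that $V(x)\le x\le U(x)$. Then
\begin{equation}\label{tile}
\sum_{i<q'}\bigl|f^i[x,U(x)]\bigr|+\sum_{i<q}\bigl|f^i[V(x),x]\bigr|=1 .
\end{equation}
Indeed, the summands are $f^{i+q}(x)-p-f^i(x)$ and $f^i(x)-f^{i+q'}(x)+p'$, and all the iterates cancel. The next lemma is the classical consequence of such a bound.

\begin{lemma}\label{denjoy}
Let $f$ be as in Theorem \ref{stable}, and let $I$ be an interval with $\sum_{i<q}|f^iI|\le2$. Then $\ln Df^i$ has variation at most $C$ on $I$ for $i\le q$, and $\sum_{i<q}Df^i\le C/|I|$ on $I$.

If $(f,\tau)$ is admissible, $x\in I$ and $\zeta\in\mathbb C$ satisfies $|\zeta-x|\le c|I|/W$, then $|f^i(\zeta)-f^i(x)|\le1/W$ for $i<q$. In particular, $f^q$ and its duration are holomorphic within distance $c|I|/W$ of $I$.
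\end{lemma}

\begin{proof}
Since $|(\ln f')'|\le\Lambda^2$, the chain rule bounds the variation by $2\Lambda^2$. Thus $Df^i\le C|f^iI|/|I|$ on $I$, and we sum over $i$.

Put $\Delta_i=|f^i(\zeta)-f^i(x)|$. As long as $\Delta_i\le1/W$, we have $\Delta_{i+1}\le f'(f^ix)\Delta_i(1+\Lambda^2\Delta_i)$. Suppose that $\Delta_j\le2Df^j(x)\Delta_0$ for all $j\le i$, where $i<q$. For small $c$, the sum of these $\Delta_j$ is at most $\min(1/W,1/(2\Lambda^2))$. Therefore $\Delta_{i+1}\le e^{1/2}Df^{i+1}(x)\Delta_0$, which continues the induction.
\end{proof}

\begin{lemma}\label{shadow}
Let $G$ be $C^1$ on $I=[u,w]$. Suppose that $G'$ and $G-\id$ take values in $[1/K,K]$, and that $\ln G'$ has variation at most $\ln K$. Let $|y_0-y|\le\eta$. Suppose that for all $j<k$ both $y_j$ and $G^j(y)$ lie in $I$ and $|y_{j+1}-G(y_j)|\le\eta$. Then
\[
|y_k-G^k(y)|\le K^6(k+1)\eta .
\]
\end{lemma}

\begin{proof}
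Let $J_j=[G^j(u),G^{j+1}(u)]$ for those $j$ with $G^j(u)\le w$. Let $\Phi$ map $J_0$ affinely onto $[0,1]$, and extend it to $[u,G(w)]$ by $\Phi\circ G=\Phi+1$. Then $\Phi$ maps $J_j$ onto an interval of length one. Its derivative varies on $J_j$ by a factor of at most $K$, because $J_0,\dots,J_{j-1}$ are nonoverlapping subintervals of $I$. So $K^{-2}\le\Phi'\le K^2$ on $I\cup J_0$, and $K^{-3}\le\Phi'\le K^3$ on $[u,G(w)]$, except at finitely many points. Extend $\Phi$ to $\R$ with slope one. Each error changes $\Phi$ by at most $K^3\eta$, so $|\Phi(y_k)-\Phi(G^ky)|\le K^3(k+1)\eta$. Now apply $\Phi^{-1}$.
\end{proof}

\subsection{Analysis of the Total Scheme}\label{analysis}

\begin{lemma}\label{invariant}
Whenever Algorithm \ref{total} begins stage $n$, the following hold.
\begin{enumerate}
\item[(i)] $q_n<N$, $n\le n_*$, and $p_{n-1}q_n-p_nq_{n-1}=(-1)^n$.
\item[(ii)] $\theta\le(-1)^m(G_m(x_0)-x_0)\le1$ for $m=n-1$ and $m=n$.
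\item[(iii)] $G_nG_{n-1}(x_0)\in I_{n-1}$ and $\tilde I_n\subset\tilde I_{n-2}$.
\item[(iv)] The tables built so far satisfy (\ref{table}). For $1\le m\le n$, the expansion of $G_m$ is defined at every rational $y\in\tilde I_{m-1}$, and its duration is within $\theta$ of $\tau_m(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=\theta^{-2}$. We first record what (i)--(iii) imply. By (\ref{tile}), Lemma \ref{denjoy} applies to $I_{n-1}$ with $q=q_n$. The interval $G_n(I_{n-1})$ contains $I_n$ and is contained in $I_{n-1}\cup I_n$. Hence, on $I_{n-1}$,
\begin{equation}\label{bounds}
1/K\le G_n'\le K,\qquad|\tau_n'|\le K,\qquad|G_n-\id|\le2,\qquad\operatorname{Var}\ln G_n'\le\ln K .
\end{equation}
Also, $G_n-x_0$ and $\tau_n$ are holomorphic and bounded by $CN$ in the Bernstein ellipse of $\tilde I_{n-1}$ with parameter $1+c/W$. Their Chebyshev interpolants of degree $D$ therefore have error at most
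\[
CNW(1+c/W)^{-D}\le\eta_0/2 .
\]
Errors in the data are amplified by a factor of at most $1+\ln(D+1)$. For these two facts see \cite[Theorems 8.2 and 15.2]{Tr}.

Step 1 now gives the lemma for $n=0$. Assume it for $n$, say even, and suppose that step 5 is reached. Then $z=x_0$, so $g_n-\id\ge\theta$ on $\tilde I_{n-1}$. By (\ref{table}) and (\ref{bounds}), $G_n-\id\ge\theta/2$ on all of $I_{n-1}$. Thus Lemma \ref{shadow} applies to every run, with $\eta=4\eta_n$. For $j<N$ it gives
\begin{equation}\label{err}
|y_j-G_n^jG_{n-1}(y)|\le4\theta^{-13}\eta_n<\theta,
\end{equation}
provided that the earlier exact and computed points lie in $I_{n-1}$.

Write $c_j=G_n^jG_{n-1}(x_0)$ and $a=k-1$. Since step 4 did not stop the construction, the run from $x_0$ has $k<N$, $y_a<x_0-2\theta$ and $y_{a+1}>x_0+2\theta$. Applying (\ref{err}) for $j=0,1,\dots,k$ in turn gives
\[
c_0<\dots<c_a<x_0-\theta,\qquad x_0+\theta<c_{a+1}\le G_n(x_0).
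\]
By (iii), $c_1\le x_0$, so $a\ge1$ and $c_a-c_0\ge\theta/2$. We have $G_{n+1}(x_0)=c_a$ and $G_{n+1}G_n(x_0)=c_{a+1}$. This proves (ii) for $n+1$, the first part of (iii), and the inclusion $I_{n+1}\subset\tilde I_{n-1}$, which gives the second part. Moreover, $q_n+q_{n-1}\le q_{n+1}<N$, and the determinant in (i) changes sign. This proves (i).

Now let $y\in\tilde I_n$. For $j<a$, the exact point $G_n^jG_{n-1}(y)$ lies in $[c_j,c_{j+1}]$, and so below $x_0-\theta$. By induction, (\ref{err}) shows that $y_j<x_0$ for $j<a$. Hence the expansion is defined, and (\ref{err}) holds for all $j\le a$. By (\ref{bounds}), the error in its duration is at most
\[
\eta_{n-1}+N\bigl(2\eta_n+4K\theta^{-13}\eta_n\bigr)\le5\theta^{-16}\eta_n<\theta .
\]
The first paragraph of the proof now applies to $G_{n+1}$. We replace the Chebyshev points by rational points of $\tilde I_n$ within $\eta_n/K$ of them, and compute the Chebyshev coefficients to within $\eta_n/(D+1)$. The error of the new table is at most
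\[
\eta_0/2+7\theta^{-16}\eta_n\bigl(1+\ln(D+1)\bigr)\le\theta^{-20}\eta_n=\eta_{n+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{circle}(a)]
By Lemma \ref{invariant}(i), step 6 is reached after $O(\log N)$ stages. We check that it receives a chain with errors $O(\theta)$. For steps 1 and 4 this is immediate.

Consider step 3, with $n$ even. We have $G_n(z)-z\le2\theta+\eta_n$. If $z>y_0$, then $g_n(z)-z\ge\theta$ by continuity, and monotonicity of $G_n$ gives
\[
z\le y_k\le G_n(y_{k-1})+2\eta_n\le G_n(z)+2\eta_n\le z+3\theta .
\]
If $z=y_0$, put $c_0=G_{n-1}(x_0)$. Then $G_n(c_0)=G_{n-1}G_n(x_0)>c_0$, so $G_n(z)\ge G_n(c_0)>z-3\eta_n$. In both cases, stopping at $z$ and staying there costs $O(\theta)$ per move.

The chain lasts longer than $T$, because it contains at least $N$ steps of $f$, each lasting at least $1/(2\Lambda)$. So the first move $G$ selected in step 6 starts at a point $(y,t)$ with $t\le T\le t+\tau_G(y)+\theta$. Every move of a run starts in the domain of its table, so the required expansions are defined. By Lemma \ref{invariant}(iv), each expansion preserves the last inequality, with the slack increased by at most $2\theta$. It also lowers the index of the selected move. After at most $n_*$ expansions the selected move has $q\le1$, and then $0\le T-t\le\Lambda+1$. The preceding moves form the required pseudo-orbit.

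There are $O(D\log N)$ runs, and each is queried polynomially many times. The endpoints, nodes and Chebyshev coefficients are rounded at every stage to $O(\log N\log(1/\theta))$ fractional bits, so their lengths do not compound from stage to stage. The same is true of the positions produced by Lemma \ref{run}, whose grids depend only on the table and the tolerances. The total time is $\poly(W,\log T,b)$.
\end{proof}

\subsection{Stability of Long Iterates}\label{stab}

The key fact is that no point is strongly expanded both forward and backward in time.

\begin{lemma}\label{valley}
Let $f$ be as in Theorem \ref{stable} and let $N\ge2$. For all $y\in\R$ and $0\le j,k\le N$,
\[
\min\bigl(Df^j(y),\,Df^{-k}(y)\bigr)\le N^C .
\]
\end{lemma}

\begin{proof}
Let $\rho$ be the rotation number of $f$. For $g=f^q-p$ with $q,p\in\Z$, put $\beta(g)=q\rho-p$. If $\beta(g)<\beta(\bar g)$, then $g<\bar g$ everywhere.

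In this proof, $p_n/q_n$ and $a_n$ are the convergents and partial quotients of $\rho$, with $(q_{-1},p_{-1})=(0,1)$. Put $G_n=f^{q_n}-p_n$, $\beta_n=\beta(G_n)$ and $m_n=\min|G_n-\id|$. We have $|\beta_n|<|\beta_{n-1}|$ and $a_{n+1}=\lfloor|\beta_{n-1}/\beta_n|\rfloor$. If $\beta_n=0$, the expansion ends and we set $a_{n+1}=q_{n+1}=\infty$.

\emph{Bounds at one level.} Fix $n\ge0$ and write $G=G_n$. Let $E$ be whichever of $G_{n-1}^{\pm1}$ moves points to the right, and call the intervals $[x,E(x)]$ \emph{cells}. Let $\mathcal F$ be the set of maps $f^i-p$ with $0\le i<q_n$ and $p\in\Z$. Consecutive values of $\beta$ on $\mathcal F$ differ by $|\beta_{n-1}|$ or by $|\beta_{n-1}|+|\beta_n|$, a standard property of continued fractions. Both gaps lie in $[\beta(E),2\beta(E))$.

If the images of a cell under $g,\bar g\in\mathcal F$ meet, then $|\beta(g)-\beta(\bar g)|\le\beta(E)$. So the images cover no point more than twice, and Lemma \ref{denjoy} applies to every cell with $q=q_n$. Images of cells are cells, and all cells have length between $m_{n-1}$ and $2$. Consequently
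\begin{equation}\label{short}
\sum_{0\le i<q_n}Df^i\le C/m_{n-1},\qquad Df^i\le C/m_{n-1}\quad\text{for }|i|<q_n .
\end{equation}

Choose $x$ with $G'(x)=1$. By the upper bound on the gaps, every real number is $g(y)$ for some $g\in\mathcal F$ and $y\in[x,E^2(x)]$. Since $G$ and $g$ commute,
\[
G'(g(y))=G'(y)\,g'(G(y))/g'(y).
\]
The points $y$ and $G(y)$ lie in a common cell. Hence Lemma \ref{denjoy} gives $G'\le C$, which is Denjoy's inequality. The chain rule and (\ref{short}) then give $|G''|\le M$, where $M=C/m_{n-1}$.

\emph{Slow passage.} Suppose that $|G-\id|$ has a positive local minimum $\mu$ at $y_*$, and put $R=(2\mu/M)^{1/2}$. By Taylor's formula, $|G-\id|\le2\mu$ within distance $R$ of $y_*$. Thus, for every integer $l\ge1$,
\begin{equation}\label{slow}
\mu<\frac1{2Ml^2}\quad\Longrightarrow\quad|G^l(y_*)-y_*|\le2\mu l<R .
\end{equation}
If $\beta_n\ne0$, take the global minimum $\mu=m_n$ and $l=a_{n+1}+1$. Since $l|\beta_n|>\beta(E)$, the map $G^l$ moves $y_*$ by at least $m_{n-1}$. So (\ref{slow}) gives $m_n\ge c\,m_{n-1}/a_{n+1}^2$. We have $m_{-1}=1$, $a_1\cdots a_n\le q_n$ and $n\le2\log q_n+1$. It follows that
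\begin{equation}\label{mn}
1/m_{n-1}\le N^C\qquad\text{whenever }q_n\le N .
\end{equation}

\emph{The last level.} Take $n$ with $q_n\le N<q_{n+1}$, and put $a=\lfloor j/q_n\rfloor$ and $a'=\lfloor k/q_n\rfloor$. Both are at most $\min(N,a_{n+1})$. By (\ref{short}) and (\ref{mn}), it suffices to bound $\min(DG^a(y),DG^{-a'}(y))$ by $N^C$.

If $G(y)=y$, this minimum is at most $1$. Otherwise assume $G(y)>y$, the other case being symmetric. Then $d=G-\id$ is positive on $J=[G^{-a'}(y),G^a(y)]$. Comparing rotation numbers shows that $J\subset[E^{-2}(y),E^2(y)]$, so $\ln G'$ has variation at most $C$ on $J$. The iterates of $[y,G(y)]$ under $G$ do not overlap. The mean value theorem therefore gives
\begin{equation}\label{ratio}
DG^a(y)\le C\,\frac{d(G^ay)}{d(y)},\qquad DG^{-a'}(y)\le C\,\frac{d(G^{-a'}y)}{d(y)} .
\end{equation}
If $d\le2d(y)$ at either end of $J$, we are done. Otherwise $d$ attains its minimum $\mu\le d(y)$ on $J$ at an interior point $y_*$. Since $d(G^ay)>2\mu$, we have
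\[
G^{a+a'}(y_*)\ge G^a(y)>y_*+R .
\]
By (\ref{slow}), $d(y)\ge\mu\ge1/(8MN^2)$. As $d\le2$, the bounds (\ref{ratio}) and (\ref{mn}) finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
Let $f_s=f+s$ and $\Omega=\sum_{k=1}^N(f_\theta^k-f_{-\theta}^k)$. By monotonicity, both $x_k$ and $f^k(x_0)$ lie between $f_{-\theta}^k(x_0)$ and $f_\theta^k(x_0)$. This gives the pointwise bound. For $k\le N$, the chain rule and the substitution $y=f_s^i(x)$ give
\[
\frac d{ds}\int_0^1f_s^k(x)\,dx=\sum_{i=1}^k\int_0^1Df_s^{k-i}(y)\,Df_s^{-i}(y)\,dy .
\]
Lemma \ref{valley} applies to each $f_s$. It bounds the integrand by $N^C(Df_s^{k-i}+Df_s^{-i})$, whose integral is $2N^C$. Integrating over $|s|\le\theta$ and summing over $k$, we obtain $\int_0^1\Omega\le4\theta N^{C+2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{circle}(b) and (c)]
We may assume $N\ge2$. Apply part (a) with $\tau\equiv1$, $T=N$ and a tolerance $\theta<1/(N+1)$. It returns an index $k$ with $0\le N-k\le\Lambda+2$, and we take the remaining steps directly. The rounding of $x_0$ can be charged to the first step. Choosing $\theta\le2^{-b}N^{-C}$ with $C$ large, we obtain (b) from Theorem \ref{stable}.

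For (c), start at $x_0=0$, and choose $\theta$ so that $\int_0^1\Omega\le1$. By monotonicity,
\[
x_N\le f_\theta^N(0)\le\int_0^1f_\theta^N\le\int_0^1f^N+1\le f^N(0)+2 .
\]
Likewise $x_N\ge f^N(0)-2$. Since $|f^N(0)-N\rho|\le1$, we get $|x_N/N-\rho|\le3/N$. Take $N=2^{b+2}$.
\end{proof}

\subsection{Sample from the Solution in Two Dimensions}\label{sample}

\begin{proof}[Proof of Theorem \ref{flow}]
Use $x_2$ as the independent variable:
\[
\frac{dx_1}{dx_2}=\frac{v_1}{v_2},\qquad\frac{dt}{dx_2}=\frac1{v_2}.
\]
Let $f$ and $\tau$ be the position and the elapsed time at $x_2=1$, as functions of the position at $x_2=0$.

A trigonometric polynomial $\varphi$ of bandwidth $W$ satisfies $|\varphi(x+iy)|\le e^{2\pi W|y|_1}\sup_{\R^2}|\varphi|$. So, within distance $c/W$ of $\R^2$, the derivatives of $v$ up to order two are $O(1)$, and $|v_2|\ge1/(2\Lambda)$. Gronwall's inequality, applied to the equation and to its first two variational equations, shows that $(f,\tau)$ is admissible of bandwidth $O(W)$, with a larger constant in place of $\Lambda$. Solutions are holomorphic in discs of radius $c/W$ around each real value of the independent variable. Hence $f$, $\tau$ and the flow over bounded times can be evaluated to $s$ bits by $O(W)$ Taylor steps of order $O(s+\log W)$, in polynomial time.

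If $T\le\Lambda+2$, we integrate directly. Otherwise we integrate to the line $x_2=1$, apply Theorem \ref{circle}(a) to the remaining time, and integrate over the bounded time that is left. All three parts use a tolerance $\theta$. The result is a curve that follows the flow except for jumps of size $O(\theta)$, with $O(1)$ jumps per unit time; an error in a crossing time counts as such a jump. Spread each jump linearly over an adjacent subinterval of $[0,T]$ of length $1/2$. This gives an $O(\theta)$-trajectory with the same endpoints, which proves (a).

For (b), let $\xi$ be the first coordinate of the exact trajectory at $x_2=1$. The pseudo-orbit has at most $N=O(T)$ steps, and it remains an $O(\theta)$-pseudo-orbit when its first point is replaced by $\xi$. By Theorem \ref{stable} and the bound on $\tau'$, its final position and time are within $C(\Omega(\xi)+N\theta)$ of the exact ones after the same number of crossings. The last integration has bounded length and $v$ is bounded. Therefore
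\[
|\tilde X(T;X_0)-X(T;X_0)|\le C\bigl(\Omega(\xi)+N\theta\bigr).
\]
When the second coordinate of $X_0$ is fixed, the map from its first coordinate to $\xi$ is a circle diffeomorphism with derivative at least $c$. So the mean error is at most $\theta N^C$. We choose $\theta\le2^{-b}N^{-C}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{transport}]
The curve $s\mapsto-X(-s;X_0)$ is a trajectory of the admissible field $x\mapsto v(-x)$, so Theorem \ref{flow} also covers negative times. The logarithm of the Lipschitz constant of $u_0$ is bounded by a polynomial in its bit length. Part (a) now follows from (\ref{char}) and Theorem \ref{flow}(b).

For (b) we use the theorem of \cite{GGIMS} in the following form. Given sample access to a signal $\tilde S$ on a cyclic group of order $n$, with $\|\tilde S\|_2\le2^s$, RA$\ell$SFA returns a $B$-term representation $R$ in time $\poly(B,\log n,s,1/\gamma,\log(1/\delta))$. With probability at least $1-\delta/2$, it satisfies
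\[
\|\tilde S-R\|_2\le(1+\gamma)\|\tilde S-R^B_{opt}(\tilde S)\|_2+2^{-s}.
\]
Our grid is the group $\Z_L\times\Z_{L+1}$, which is cyclic of order $n=L(L+1)$. Let $\tilde S$ consist of the samples of $\tilde u$ on this grid. Averaging over the offset gives
\[
\mathbb E\|\tilde S-S\|_1=n\|\tilde u-u(\cdot,t)\|_{L^1}.
\]
With $O(\log(n/\delta))$ additional bits in (a), Markov's inequality gives $\|\tilde S-S\|_2\le2^{-b-2}$ with probability at least $1-\delta/2$. Apply RA$\ell$SFA to $\tilde S$, with $s\ge b+2$ large enough for the norm bound. The claim follows because the best $B$-term error is a $1$-Lipschitz function of the signal.
\end{proof}

\subsection{The Obstruction in Three Dimensions}\label{three}

We use the fact that polynomial space computations can be made reversible in polynomial space \cite{Be}, and on a single tape \cite{Ax}. Precisely, some PSPACE-complete language is decided in polynomial space by a fixed one-tape machine of the following kind. Each rule changes the state, and either rewrites the scanned symbol or moves the head. The rules leaving a state are either one move, or rewrites that read distinct symbols. The rules entering a state are either one move, or rewrites that write distinct symbols. No rule leaves the accepting or the rejecting state.

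\begin{proof}[Proof of Theorem \ref{hard}]
\emph{The encoding.} We follow Moore \cite{Mo}. Let the alphabet be $\{0,\dots,A-1\}$. Put $\lambda=2A+1$ and $Z_s=[(2s+1)/\lambda,(2s+2)/\lambda]$. Give each state its own copy of the unit square. A tape $(s_i)$ with the head at $0$ is encoded in the square of the current state by the rational point
\[
\Bigl(\sum_{i\ge0}(2s_i+1)\lambda^{-i-1},\ \sum_{i\ge1}(2s_{-i}+1)\lambda^{-i}\Bigr).
\]
Each coordinate lies in some $Z_s$, at distance at least $\lambda^{-2}$ from its ends.

A rewrite translates $Z_s\times[0,1]$ onto $Z_{s'}\times[0,1]$ in the square of the new state. A move to the right maps each $Z_s\times[0,1]$ onto $[0,1]\times Z_s$, with linear part $\mathrm{diag}(\lambda,\lambda^{-1})$. A move to the left does the opposite. Add one trap square for each of the two halting states. Map the halting square and its trap, by homotheties, onto disjoint squares in the interior of that trap.

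Scale all the squares equally and place them disjointly in $(0,1)^2$. We now have finitely many affine maps with positive diagonal linear parts. Their source rectangles are pairwise disjoint, and so are their target rectangles.

\emph{The field.} Realize these maps by a motion of duration one. First shrink the source rectangles about their centers to tiny squares. Then carry these squares one at a time to the centers of their targets, along polygonal paths that avoid the other squares, using temporary positions if necessary. Finally expand them onto the targets. All paths stay in $(0,1)^2$, except that the accepting trap travels once around the torus in the positive $x_1$ direction. The rectangles stay disjoint, so their affine velocity fields can be joined by cutoff functions.

Build the cutoffs and the time parametrizations from $e^{-1/x}$, with the motion at rest near integer times. Regarding time as $x_3$, we obtain a fixed field $(w,1)$ on $\T^3$ of Gevrey class $2$. Its Fourier coefficients are $O(e^{-c|k|^{1/2}})$. Truncation at $W=O(b^2)$ and rounding give a field $v$ with $v_3\equiv1$ that is within $2^{-b}$ of $(w,1)$ in $C^2$. The coefficients of $v$ can be computed in time $\poly(b)$ by the trapezoidal rule. This field is admissible for a constant $\Lambda$ independent of $b$.

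\emph{The errors.} Suppose that the machine uses at most $m$ cells on a given input, so that it halts within $T_0=2^{O(m)}$ steps. Let $T=10(T_0+10)$, and let $X_0$ encode the initial configuration, with third coordinate $0$. Along a $2^{-b}$-trajectory $Y$, the third coordinate differs from the time by at most $T2^{-b}$. So at integer times the first two coordinates follow the time-one map of $w$, with errors $O(T2^{-b})$ per step.

Over any stretch of the computation, the linear parts multiply to $\mathrm{diag}(\lambda^h,\lambda^{-h})$, where $h$ is the net displacement of the head and $|h|\le m$. The accumulated error is therefore $O(T^2\lambda^m2^{-b})$, for as long as the trajectory visits the correct rectangles. For a suitable $b=O(m)$, this is less than the fixed margin of the encoding. By induction, every $2^{-b}$-trajectory follows the whole computation, enters the correct trap, and stays in it up to time $T$.

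Thus the first coordinate of $Y(T)$ lies in $[0.9T,T+1]$ if the machine accepts, and in $[0,1]$ if it rejects. This proves (a). For (b), use the field $x\mapsto v(-x)$, with $\eps=1/(2T)$ and $x=-\eps X_0$. By (\ref{char}), $u(x,1/2)<-0.9$ if the machine accepts, and $u(x,1/2)>0.9$ if it rejects.
\end{proof}

\section{Conclusion}

For two-dimensional transport by a band-limited periodic field, with a fixed $C^2$ bound and a uniformly positive component, the polylogarithmic cost sought in \cite{ZGSD} can be attained. The bound is uniform over such fields, and the cost is also polylogarithmic in the accuracy. The same method computes long iterates and rotation numbers of analytic circle diffeomorphisms without arithmetic assumptions.

These are complexity results. We have not implemented the algorithm or optimized its exponents, and its constants grow very quickly with $\Lambda$. We do not treat stagnation points or slowly modulated fields $v(x,x/\eps)$. In three dimensions, Theorem \ref{hard} concerns a prescribed point, and the complexity of approximating the solution in the mean is left open.

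\end{document}
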